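# Estimation of fully nonparametric transformation models with a grouped response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Lambda(Y)=m(X)+\varepsilon$, where the increasing transformation $\Lambda$, the regression function $m$ and the law of the independent error $\varepsilon$ are unknown. Suppose that $Y$ is only compared with three or more fixed levels. We ask whether the values of $\Lambda$ at these levels can still be estimated. For a continuous $m$ on a compact connected support and a continuous, strictly increasing error distribution function, they are identified if and only if the range of $m$ reaches a critical length. This length is obtained by running a Euclidean algorithm on the spacings of the transformed levels. With three levels and a shorter range, the identified set is an interval between two Farey neighbours. Next, suppose that $m$ and the positive error density have Hölder smoothness $s>d/2$, $s\ge1$, where $d$ is the dimension of $X$, and that the design is regular. Above a second explicit length, a minimum distance estimator converges at rate $n^{-1/2}$, locally uniformly. Below it, no estimator is consistent throughout a neighbourhood. Above this length, regular estimators exist if and only if the spacings are incommensurable. In that case our estimator is asymptotically normal and, under one more design condition, its variance can be brought arbitrarily close to the efficiency bound.

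*Keywords:* Euclidean algorithm, Identification, Nonparametric transformation, Ordered response, Regular estimator, Semiparametric efficiency.

## 1. Introduction

Since Box and Cox (1964), statisticians have looked for a scale on which a response is the sum of a signal and an independent error. Horowitz (1996) and Chen (2002) estimated this scale nonparametrically for a linear signal, and Linton et al. (2008) combined a parametric scale with a nonparametric signal. The fully nonparametric model is

$$\Lambda(Y)=m(X)+\varepsilon, \tag{1.1}$$

where $\Lambda$ is strictly increasing and $\varepsilon$ is independent of $X\in\mathbb R^d$. Chiappori et al. (2015) obtained $\sqrt n$-consistent estimators of $\Lambda$ in (1.1) by integrating a ratio of derivatives of the conditional distribution function of $Y$. Colling and Van Keilegom (2019) pointed out that the required smoothing over $Y$ is a weakness of this method, and smoothed over the ranks of $Y$ instead.

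Under their normalization $\Lambda(0)=0$, $\Lambda(1)=1$, the number $\Lambda(y)$ compares just three levels of the response, namely $0$, $1$ and $y$. Is it necessary to look at the response anywhere else? If $Y$ is recorded in classes there is no choice. Its ranks are then tied, the derivative in $y$ is unavailable, and neither method applies.

The results we know for grouped responses restrict one of the unknown functions. For a linear $m$, the thresholds of the ordered response model can be estimated at rate $n^{-1/2}$; see Lewbel (2000), Klein and Sherman (2002), Coppejans (2007) and Liu and Yu (2024). For grouped durations, Ridder (1990) obtained identification with a parametric regression function. Brinch (2011) allowed a nonparametric one in the mixed proportional hazards model, where the link is analytic. Bennett et al. (2023) estimate functionals of unidentified nuisance functions, but for linear conditional moment restrictions, which do not cover (1.1).

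We leave both $m$ and the error law nonparametric. Under continuity and support conditions, we give a necessary and sufficient condition for identification of the transformed levels (Theorem 3.1) and, for three levels, the identified set (Theorem 3.2). Under smoothness and design conditions, we find how long the range of $m$ must be for locally uniform estimation, and we attain the rate $n^{-1/2}$ above that length (Theorem 5.1). The rate needs no arithmetic condition. The existence of regular estimators does: with three levels, they exist at every irrational value of the target and at no rational value (Theorems 5.2 and 5.3).

The results also apply to a continuous response, after grouping it. They use no smoothness of $\Lambda$, and about $d/2$ derivatives of $m$, of the error density and of a design weight. Colling and Van Keilegom (2019), who estimate a whole curve, require more than $d+4$ derivatives of the joint density.

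Several ingredients are classical. The invariance of a ratio of shifts under a change of scale is that of Poincaré's rotation number. For the role of commensurability when curves known on the whole line are made parallel, see Levine (1970). Our critical lengths are those of the periodicity theorem of Fine and Wilf (1965) and of its extensions to several periods (Castelli et al., 1999; Tijdeman and Zamboni, 2003). They also arise in percolation (Meester, 1989) and as the connecting thickness of a discrete plane (Jamet and Toutant, 2009; Berthé et al., 2013). What is new here is their role in (1.1) and the estimation theory built on them.

Section 2 explains the idea and Section 3 treats identification. The estimators are defined in Section 4 and their properties are stated in Section 5. Section 6 gives examples, and all proofs are in Section 7.

## 2. Main idea of the estimation procedure

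Fix levels $y_0<\dots<y_K$ with $K\ge2$. We observe $X$ and $Z=(1_{\{Y\le y_j\}})_{j=0}^K$. Put $\lambda_j=\Lambda(y_j)$, and fix location and scale by $\lambda_0=0$ and $\lambda_K=1$. The *spacings* are $a_j=\lambda_j-\lambda_{j-1}>0$, and

$$\varphi_j(x)=P(Y\le y_j\mid X=x)=F_\varepsilon(\lambda_j-m(x)). \tag{2.1}$$

Let $L$ be the length of the range of $m$ on the support $\chi$ of $X$. Since $L$ will be finite, the tails of $F_\varepsilon$ do not enter (2.1). The usual condition $E\varepsilon=0$ is therefore no restriction, and we ignore it.

By (2.1), $\varphi_j(x')=\varphi_{j-1}(x)$ exactly when $m(x')=m(x)+a_j$. This is the shift restriction of Klein and Sherman (2002), who measure the shift with a linear index. We have no index with which to measure it, but we can compose shifts. Going forward by $a_j$ and back by $a_i$ gives a shift by $a_j-a_i$, available on an interval that is shorter by $a_i$. The data thus allow us to run Euclid's algorithm on the spacings until the range of $m$ is used up.

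Long chains of estimated shifts would accumulate errors. We therefore stop after a fixed number of steps and use the identity

$$\int_0^{c}\{\psi(t+c')-\psi(t)\}\,dt=\int_0^{c'}\{\psi(t+c)-\psi(t)\}\,dt . \tag{2.2}$$

If $\psi$ converts the true scale into a fitted one, and turns the shifts $c,c'$ approximately into $b,b'$, then (2.2) gives $cb'\approx c'b$. Only averages of the fitting errors appear, and these can be made of order $n^{-1/2}$.

## 3. Identification of $\lambda$

Here we only need Conditions (A1) and (A2) of Section 5.1: $F_\varepsilon$ is continuous and strictly increasing, and $m$ is continuous on a compact connected support. The *identified set* consists of the vectors $\tilde\lambda$ of all models that satisfy these conditions and give the same law of $(X,Z)$.

We use the fully subtractive algorithm. Start from $c^0=a$. Given $c^k$, let $M_k$ be its largest entry, $p_k$ its smallest positive entry, and $i_k$ the first index at which $p_k$ occurs. If $p_k=M_k$, stop. Otherwise obtain $c^{k+1}$ by subtracting $p_k$ from all positive entries except the $i_k$th. Put

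$$\sigma_k=p_0+\dots+p_{k-1},\qquad u_k=\sigma_k+M_k .$$

Each $c^k$ has at least two positive entries, and its entries generate the group $\mathcal G=\sum_j a_j\mathbb Z$. If the algorithm stops, then $\mathcal G=\gamma\mathbb Z$, where $\gamma$ is the last $p_k$, and we call the spacings *commensurable*. Otherwise $\sum_kp_k\le1$, so that $p_k\to0$ and $\mathcal G$ is dense. We then put $\gamma=0$.

Since $M_{k+1}=\max(M_k-p_k,p_k)$ and $p_{k+1}\le\min(M_k-p_k,p_k)$, we have

$$u_{k+1}=\max(u_k,\sigma_k+2p_k),\qquad u_{k+1}+p_{k+1}\le u_k+p_k. \tag{3.1}$$

Reading limits as final values when the algorithm stops, define

$$L_0(a)=\lim_k u_k,\qquad L_1(a)=\lim_k(u_k+p_k)=L_0(a)+\gamma .$$

Then $\max_ja_j\le L_0\le L_1\le\max_ja_j+\min_ja_j$.

**Theorem 3.1.** *Assume (A1) and (A2). Then $\lambda$ is identified if and only if $L\ge L_0(a)$.*

For $K=2$ the only unknown is $\theta=\lambda_1$, and $u_k+p_k=1$ for all $k$. Hence $L_1=1$. Moreover, $L_0=1$ if $\theta$ is irrational, and $L_0=1-1/q$ if $\theta$ is a reduced fraction with denominator $q$. The condition $L>1$ can be read off the model probabilities, since it means that $\max\varphi_0>\min\varphi_2$.

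To describe the identified set, start from the interval $(0/1,1/1)$. Repeatedly cut the current interval $(\nu/q,\nu'/q')$ at $(\nu+\nu')/(q+q')$ and keep the part that contains $\theta$.

**Theorem 3.2.** *Assume (A1) and (A2), $K=2$ and $L<L_0(a)$. Then the identified set of $\theta$ is the first open interval $(\nu/q,\nu'/q')$ in this sequence for which*

$$\max(q\theta-\nu,\ \nu'-q'\theta)<1-L .$$

## 4. Definitions of the estimators

Fix $s\ge1$ and $r$ with $d/2<r<s$. We write $C^s$ for the Hölder space of functions whose derivatives of order less than $s$ are bounded, those of order $\lceil s\rceil-1$ being Hölder continuous with exponent $s+1-\lceil s\rceil$.

For a constant $B$, let $\Theta$ be the set of triples $\tilde\eta=(\tilde\lambda,\tilde m,\tilde F)$ with $0=\tilde\lambda_0\le\dots\le\tilde\lambda_K=1$ and

$$\|\tilde m\|_{C^s(\mathbb R^d)}\le B,\quad |\tilde F(0)|\le B,\quad \|\tilde F'\|_{C^s(\mathbb R)}\le B,\quad \inf\tilde F'\ge1/B. \tag{4.1}$$

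Only a bounded part of the link is ever used, so it is convenient to let $\tilde F$ be a bijection of $\mathbb R$. The set $\Theta$ is compact for locally uniform convergence. We write $\tilde\varphi_j=\tilde F(\tilde\lambda_j-\tilde m)$.

Let $\mathcal K(x-x')$ be the reproducing kernel of the Sobolev space $H^r(\mathbb R^d)$, a Matérn kernel. Let $\mathcal H$ be the Hilbert space of restrictions to $\chi$ of functions in $H^r(\mathbb R^d)^{K+1}$, with the quotient norm $\|\cdot\|$. Its dual $\mathcal H^*$ has norm $\|\cdot\|_*$. We use the same symbols for the scalar versions of these norms.

Given an i.i.d. sample $(X_i,Z_i)$, $i=1,\dots,n$, define $R_n(\tilde\eta)\in\mathcal H^*$ by

$$R_n(\tilde\eta)(h)=\frac1n\sum_{i=1}^n h(X_i)^t\{Z_i-\tilde\varphi(X_i)\}.$$

The first estimator $\bar\eta$ is a measurable minimizer over $\Theta$ of

$$\|R_n(\tilde\eta)\|_*^2=\frac1{n^2}\sum_{i,l}\mathcal K(X_i-X_l)\{Z_i-\tilde\varphi(X_i)\}^t\{Z_l-\tilde\varphi(X_l)\}.$$

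For the second, fix $\tau>0$ and put

$$\widehat V(h)=\frac1n\sum_{i=1}^n\big[h(X_i)^t\{Z_i-\bar\varphi(X_i)\}\big]^2,\qquad \|R\|_{\tau,n}^2=\sup_{h\ne0}\frac{R(h)^2}{\widehat V(h)+\tau\|h\|^2}.$$

Let $\widehat\eta$ be a measurable minimizer of $\|R_n(\tilde\eta)\|_{\tau,n}$ over $\Theta$.

The first criterion is of the kind used by Domínguez and Lobato (2004), and the second is that of Bennett and Kallus (2023); see also Carrasco and Florens (2000). Their limit laws concern an identified finite-dimensional parameter and do not apply here. Neither criterion involves a shrinking bandwidth or knowledge of $\chi$. Both minimizations are non-convex, and we do not study their computation.

## 5. Asymptotic results

### 5.1. Notations and assumptions

A *weight* for a compact interval $J$ is a function $w\in C^s(\mathbb R^d)$ such that $E[w(X)\xi(m(X))]=\int\xi(t)\,dt$ for every continuous $\xi$ supported in $J$.

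- **(A1)** The error is independent of $X$, and $F_\varepsilon$ is continuous and strictly increasing on $\mathbb R$.
- **(A2)** The support $\chi\subset[0,1]^d$ is connected, and $m$ is continuous.
- **(A3)** There is a function $F$, equal to $F_\varepsilon$ on $[-\max_\chi m,\,1-\min_\chi m]$, such that $\eta=(\lambda,m,F)$ satisfies (4.1) with strict inequalities.
- **(A4)** Every compact interval $J$ in the interior of $m(\chi)$ has a weight.
- **(A5)** The variable $m(X)$ has a bounded density $g$. For every such $J$, there are weights that make $E[\{w(X)-1/g(m(X))\}^21_{\{m(X)\in J\}}]$ arbitrarily small.

Condition (A3) holds for large $B$ if $m\in C^s$ and the error density is positive and locally $C^s$. Condition (A5) is used only for efficiency. Both (A4) and (A5) hold if $g$ is bounded, and is positive and locally $C^s$ in the interior of $m(\chi)$.

Critical points of $m$ are also allowed. Suppose that $X$ has a positive, locally $C^s$ density on an open set $O$ of probability one. Suppose also that $m$ is locally $C^{s+1}$ with $\nabla m\ne0$ on $O$, and that $m(O)$ contains the interior of $m(\chi)$. Take $\zeta_N\in C_c^\infty(O)$ with $0\le\zeta_N\uparrow1$, and let $g_N$ be the density of $m$ under $\zeta_N\,dP_X$. A change of variables shows that $g_N$ is $C^s$, and it is positive on $J$ for large $N$. The weights $\zeta_N/g_N(m)$, defined in this way on $\{m\in J\}$, then give (A4). They also give (A5) if $g$ is bounded.

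Put $f_j=F'(\lambda_j-m)$. A *direction* is a triple $\dot\eta=(\dot\lambda,\dot m,\dot F)$ with $\dot\lambda_0=\dot\lambda_K=0$ and with $\dot m,\dot F$ continuous. It is *smooth* if $\dot m,\dot F\in C_c^\infty$. Define

$$(D\dot\eta)_j=f_j(\dot\lambda_j-\dot m)+\dot F(\lambda_j-m).$$

The matrix $\Sigma(x)=\operatorname{Var}(Z\mid X=x)$ is uniformly positive definite, because all class probabilities are bounded away from zero. Let $V(h)=E[h(X)^t\Sigma(X)h(X)]$ and, for $z\in\mathbb R^{K+1}$,

$$\mathcal I_z=\{h\in L^2(P_X)^{K+1}:\ E[h^tD\dot\eta]=z^t\dot\lambda\ \text{ for all directions }\dot\eta\}.$$

The score in a smooth direction is $(D\dot\eta)^t\Sigma^{-1}(Z-\varphi)$, and its covariance with $h^t(Z-\varphi)$ is $E[h^tD\dot\eta]$. Hence the variance bound of the convolution theorem for $z^t\lambda$ (van der Vaart, 1998, Theorem 25.20) is $V_z^*=\inf_{\mathcal I_z}V$.

Regularity is, as usual, a property at the law $P$ of the data. We call an estimator $T_n$ of $z^t\lambda$ *regular* at $P$ if $\sqrt n(T_n-z^t\lambda)-z^t\dot\lambda$ has one and the same limit law under all sequences $\tilde\eta+n^{-1/2}\dot\eta$. Here $\dot\eta$ is any smooth direction, and $\tilde\eta=(\lambda,\tilde m,\tilde F)\in\Theta$ is any parameter that generates $P$.

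### 5.2. Main theorems

**Theorem 5.1.** *Assume (A1)–(A4).*

*(i) If $L>L_1(a)$, then $E|\bar\lambda-\lambda|^2\le C/n$ for all $n$. The bound is locally uniform. Given spacings $a^0$, a length $\ell>L_1(a^0)$ and $B'<\infty$, one constant $C$ serves for all models that have $a$ in some neighbourhood of $a^0$ and a weight with $\|w\|_{C^s}\le B'$ for an interval of length $\ell$.*

*(ii) If $L<L_1(a)$, then every neighbourhood of $\eta$ in $\Theta$ contains two parameters that give the same law of $(X,Z)$ and different values of $\lambda$.*

**Theorem 5.2.** *Assume (A1)–(A4) and $L>L_1(a)$, and let the spacings be incommensurable. For every $\tau>0$ and every $z$,*

$$\sqrt n\,z^t(\widehat\lambda-\lambda)=\frac1{\sqrt n}\sum_{i=1}^nh_\tau(X_i)^t\{Z_i-\varphi(X_i)\}+o_P(1),$$

*where $h_\tau$ minimizes $V(h)+\tau\|h\|^2$ over $\mathcal I_z\cap\mathcal H$. The estimator is regular, with limit law $N(0,V(h_\tau))$. If (A5) also holds, then $V(h_\tau)\to V_z^*$ as $\tau\downarrow0$.*

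**Theorem 5.3.** *Assume (A1)–(A3), and let the spacings be commensurable. Then, for $1\le j\le K-1$, no estimator of $\lambda_j$ is regular at $P$.*

Commensurable spacings are dense, so it is useful to have a confidence region that does not rely on the normal limit.

**Corollary 5.1.** *Assume (A1)–(A3) and let $0<\alpha<1$. The set*

$$\Big\{\tilde\lambda:\ \tilde\eta\in\Theta,\ \|R_n(\tilde\eta)\|_*^2\le\frac{(K+1)\mathcal K(0)}{4n\alpha}\Big\}$$

*contains $\lambda$ with probability at least $1-\alpha$. In the setting of Theorem 5.1(i), its expected diameter is at most $C(n\alpha)^{-1/2}$, with the same uniformity.*

**Remark 5.1.** For commensurable spacings, the proof of Theorem 5.3 shows that $m$ is not identified, even up to a constant. Theorem 5.1(i) holds nevertheless. If $L_0\le L<L_1$, then $\lambda$ is identified, but identification fails at arbitrarily close parameters. We leave open the rate of estimation at $L=L_1$.

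## 6. Examples

Colling and Van Keilegom (2019) simulate a model with $\Lambda(y)=\log_2(1+y)$ for $y\ge0$, $m(x)=6x-3$ and $X$ uniform on $[0,1]$. We take untruncated normal errors, so that (A1)–(A5) hold for large $B$.

With the levels $0,1,2$, our normalization gives $\theta=\log_32$ and $L=6\log_32>1$. Theorem 5.2 applies. With the levels $0,1,3$, it gives $\theta=1/2$ and $L=3$. The rate is still $n^{-1/2}$, but there is no regular estimator.

Table 1 applies Theorem 3.2 to the levels $0,1,2$ with weaker regression functions.

| $L$ | Identified set of $\theta$ |
|---|---|
| $[0,\ 0.369)$ | $(0,\ 1)$ |
| $[0.369,\ 0.631)$ | $(1/2,\ 1)$ |
| $[0.631,\ 0.738)$ | $(1/2,\ 2/3)$ |
| $[0.738,\ 0.845)$ | $(3/5,\ 2/3)$ |
| $[0.845,\ 0.893)$ | $(5/8,\ 2/3)$ |
| $[0.893,\ 0.940)$ | $(5/8,\ 7/11)$ |
| $[0.940,\ 0.953)$ | $(5/8,\ 12/19)$ |

**Table 1.** Identified sets for $\theta=\log_32$. The endpoints in the first column are rounded.

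With more levels, it pays to use them jointly. For $a=(3,4,5)/12$, the algorithm passes through $(3,1,2)/12$ and $(2,1,1)/12$ and stops at $(1,1,0)/12$. Hence $L_0=6/12$ and $L_1=7/12$. The last three levels alone would identify $a_2/a_3$ only for $L\ge8/12$.

## 7. Appendix: Proofs of the main results

The origin of the scale of $m$ is immaterial, and unless stated otherwise we write $m(\chi)=[0,L]$. Put $\ell_k=L-\sigma_k$ and $E_j=[\lambda_j-L,\lambda_j]$. Let $A_k$ be the invertible matrix that performs the first $k$ steps of the algorithm, so that $c^k=A_ka$.

A pair $(c,b)\in\mathbb R^2$ is a *$\delta$-period* of $\psi$ on $[0,\ell]$ if $|\psi(t+c)-\psi(t)-b|\le\delta$ whenever $t$ and $t+c$ lie in $[0,\ell]$. A $0$-period is called a *period*.

**Lemma 7.1.** *Let $(c,b)$ and $(c',b')$ be $\delta$-periods of a continuous $\psi$ on $[0,\ell]$, with $0<c\le\ell$.*

*(i) The pair $(c'-c,b'-b)$ is a $2\delta$-period on $[0,\ell-c]$.*

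*(ii) If $c+|c'|\le\ell$, then $|cb'-c'b|\le(c+|c'|)\delta$.*

*Proof.* If $t$ and $t+c'-c$ lie in $[0,\ell-c]$, then $t+c'\in[0,\ell]$. Comparing both points with $t+c'$ gives (i). For (ii), replace $(c',b')$ by $(-c',-b')$ if $c'<0$, and use (2.2). □

The next lemma is a form of the Fine–Wilf theorem.

**Lemma 7.2.** *If $\ell>L_1(a)$, any two points of $[0,\ell]$ whose difference is in $\mathcal G$ are joined by a walk in $[0,\ell]$ with steps $\pm a_j$.*

*Proof.* By induction, as in Lemma 7.1(i), two points of $[0,\ell-\sigma_k]$ that differ by an entry of $c^k$ are joined. We have $p_k\le M_{k+1}\le\ell-\sigma_{k+1}$. So a point of $[0,\ell-\sigma_k]$ either lies in $[0,\ell-\sigma_{k+1}]$ or is moved there by subtracting $p_k$.

It therefore suffices to treat $[0,\ell-\sigma_k]$ for a $k$ with $p_k+M_k<\ell-\sigma_k$. In this interval, points congruent modulo $p_k$ are joined. Each class has a member in $[0,p_k)$, from which every step $+c_j^k$ is possible. These steps generate $\mathcal G$. □

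We say that a continuous, strictly increasing $\psi$ *matches* a vector $c$ with a vector $b$ on $[0,\ell]$ if

$$\operatorname{sign}(t'-t-c_j)=\operatorname{sign}\{\psi(t')-\psi(t)-b_j\}\quad\text{for all } j \text{ and all } t,t'\in[0,\ell]. \tag{7.1}$$

This makes each $(c_j,b_j)$ a period. Conversely, a period with $0\le c_j\le\ell$ satisfies (7.1) by monotonicity. For $t>\ell-c_j$, use $\psi(t')-\psi(t)<\psi(\ell)-\psi(\ell-c_j)=b_j$.

**Lemma 7.3.** *A vector $\tilde\lambda$ with spacings $\tilde a$ is in the identified set if and only if some $\psi$ matches $a$ with $\tilde a$ on $[0,L]$.*

*Proof.* Let $(\tilde\lambda,\tilde m,\tilde F)$ give the same law, and put $\Psi=\tilde F^{-1}\circ F_\varepsilon$. By continuity, $\Psi(\lambda_j-m)=\tilde\lambda_j-\tilde m$ on $\chi$. Taking $j=0$ gives $\tilde m=\psi(m)$ with $\psi(t)=-\Psi(-t)$. Hence

$$\Psi(\lambda_j-t)=\tilde\lambda_j-\psi(t),\qquad t\in[0,L]. \tag{7.2}$$

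Comparing $\lambda_{j-1}-t$ with $\lambda_j-t'$ yields (7.1).

Conversely, given $\psi$, define $\Psi$ by (7.2). By (7.1), it is well defined and strictly increasing on each $E_{j-1}\cup E_j$. The $E_j$ are successive translates of one interval, so the same is true on their union. Extend $\Psi$ to an increasing homeomorphism of $\mathbb R$, and take $\tilde m=\psi(m)$ and $\tilde F=F_\varepsilon\circ\Psi^{-1}$. □

**Proof of Theorem 3.1.** *Sufficiency.* Let $L\ge L_0$, so that $M_k\le\ell_k$ for all $k$. Let $\psi$ match $a$ with $\tilde a$, and put $b^k=A_k\tilde a$. By Lemma 7.1(i), the pairs $(c_j^k,b_j^k)$ are periods on $[0,\ell_k]$. In particular,

$$b_j^k=\psi(c_j^k)-\psi(0). \tag{7.3}$$

Both $a$ and $\tilde a$ sum to one, so it is enough to show that $b^k$ is proportional to $c^k$ for some $k$. If the algorithm stops, this follows from (7.3) at the last stage. Otherwise let $\ell_\infty=\lim\ell_k$.

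Suppose that $\ell_\infty>0$. The function $\psi$ is affine on each grid $p_k\mathbb Z\cap[0,\ell_\infty]$, and hence on $[0,\ell_\infty]$. Choose $k$ with $p_k\le\ell_\infty$. The period $p_k$ makes $\psi$ affine on $[0,\ell_k]$, and (7.3) gives the claim.

Suppose that $\ell_\infty=0$. We adapt an argument from Proposition 2.10 of Berthé et al. (2013). From some stage $k_0$ on, the set $\mathcal J$ of indices of positive entries is constant. Each step then lowers the sum of the entries by $(|\mathcal J|-1)p_k$, and lowers $\ell_k$ by $p_k$. Both quantities tend to zero, so $\sum_jc_j^k=(|\mathcal J|-1)\ell_k$. The numbers $1-c_j^k/\ell_k$, $j\in\mathcal J$, are therefore nonnegative and sum to one.

Take $x^{k_0}\in\mathbb R^{\mathcal J}$ orthogonal to $c^{k_0}$. Obtain $x^{k+1}$ from $x^k$ by replacing its $i_k$th entry with $\sum_jx_j^k$. Then $\langle x^k,c^k\rangle$ and $\langle x^k,b^k\rangle$ do not depend on $k$. The first is zero, so

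$$\sum_jx_j^k=\sum_j(1-c_j^k/\ell_k)\,x_j^k ,$$

and the sequence $x^k$ is bounded. Since $b^k\to0$ by (7.3), we get $\langle x^{k_0},b^{k_0}\rangle=0$. Also, $b^{k_0}$ vanishes outside $\mathcal J$. Hence it is proportional to $c^{k_0}$.

*Necessity.* Let $L<L_0$. We construct a vector $b$ that is not proportional to $a$, and a function $S\in C^\infty[0,L]$, constant near both endpoints, that has all the periods $(a_j,b_j)$. If some $a_j$ exceeds $L$, take $S=0$ and let $b$ be the $j$th unit vector.

Otherwise $u_k\le L<u_{k+1}$ for some $k$. By (3.1), $p_k<M_k\le\ell_k<2p_k$. Let $S$ be smooth on $[0,\ell_k]$, equal to $0$ near $[0,\ell_k-p_k]$ and to $1$ near $[p_k,\ell_k]$. It has the periods $(c_j^k,b_j^k)$, where $b_j^k=1_{\{c_j^k>0\}}$. Put $b=A_k^{-1}b^k$ and $b^l=A_lb$. Since $p_k<M_k$, the vector $b$ is not proportional to $a$.

Suppose that $l<k$ and that $S$ has the periods $(c_j^{l+1},b_j^{l+1})$ on $[0,\ell_{l+1}]$. One of them is $(p_l,b^l_{i_l})$, and $p_l\le M_{l+1}\le\ell_{l+1}$. So $S$ extends uniquely to $[0,\ell_l]$ with this period. The extension is smooth and constant near the endpoints. If the $j$th entry was lowered at step $l$ and $0\le t\le\ell_l-c_j^l$, then $t+c_j^{l+1}\le\ell_{l+1}$ and

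$$S(t+c_j^l)=S(t+c_j^{l+1})+b^l_{i_l}=S(t)+b_j^l .$$

Zero entries have $b_j^l=0$. Descending to $l=0$ gives the required $S$, which we extend by constants outside $[0,L]$.

Let $\bar b_j=b_1+\dots+b_j$, with $\bar b_0=0$. The periods show that $\Psi(\lambda_j-t)=\bar b_j-S(t)$ is well defined on $\bigcup_jE_j$. It extends to a function in $C_c^\infty(\mathbb R)$. For small $\epsilon$, the triple

$$\big(\lambda+\epsilon\bar b,\ \ m+\epsilon S(m),\ \ F_\varepsilon\circ(\mathrm{id}+\epsilon\Psi)^{-1}\big) \tag{7.4}$$

gives the same $\varphi$. After division of the scale by $1+\epsilon\bar b_K$, it is normalized, and its spacings differ from $a$ when $\epsilon\neq0$. □

**Proof of Theorem 3.2.** By induction, $c^k=(q\theta-\nu,\nu'-q'\theta)$, where $(\nu/q,\nu'/q')$ is the $k$th interval. The same formula gives $A_k\tilde a$ for $\tilde a=(\tilde\theta,1-\tilde\theta)$. So $\tilde\theta$ lies in this interval exactly when $A_k\tilde a$ has positive entries.

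We have $\ell_k-p_k=L-1+M_k$. Also $M_k$ decreases to $\gamma<1-L$, as in Euclid's algorithm. The index $k$ selected in the theorem thus exists, and it is the first with $\ell_k<p_k$. In particular $\ell_k\ge0$.

Write $b^l=A_l\tilde a$. For $l<k$, abbreviate $p=p_l$ and $\tilde p=b^l_{i_l}$, and let $(c,b)$ be the other pair of entries of $c^l$ and $b^l$. If $(p,\tilde p)$ is a period on $[0,\ell_l]$, then for $t,t'\in[0,\ell_{l+1}]$,

$$t'-t-(c-p)=(t'+p)-t-c,\qquad \psi(t')-\psi(t)-(b-\tilde p)=\psi(t'+p)-\psi(t)-b. \tag{7.5}$$

Hence a match at stage $l$ restricts to a match at stage $l+1$. If $\tilde\theta$ is in the identified set, we reach stage $k$, and (7.1) with $t=t'$ shows that $b^k$ is positive.

Conversely, let $b^k$ be positive, so that all earlier $b^l$ are positive too. Both entries of $c^k$ exceed $\ell_k$, so $\psi(t)=\epsilon t$ is a match at stage $k$ for small $\epsilon>0$.

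Given a match at stage $l+1$, put $\psi(t+p)=\psi(t)+\tilde p$ for $t\in[0,\ell_{l+1}]$. If $p\le\ell_{l+1}$, this agrees with the values already defined. If $p>\ell_{l+1}$, then (7.1) gives $\psi(\ell_{l+1})<\psi(0)+\tilde p$, and we interpolate linearly on $(\ell_{l+1},p)$. In both cases $(p,\tilde p)$ is a period on $[0,\ell_l]$, and so it satisfies (7.1).

For the pair $(c,b)$, condition (7.1) follows from (7.5) when $t'\ge p$ and $t\le\ell_{l+1}$. In the remaining cases $t'-t<p<c$ and $\psi(t')-\psi(t)<\tilde p<b$, so both signs are negative. We descend to stage $0$ and apply Lemma 7.3. □

From now on we use the following standard facts.

- Since $r>d/2$, we have $\|h_1h_2\|\le C\|h_1\|\|h_2\|$.
- Since $s>r$, bounded subsets of $C^s$ are relatively compact in $\mathcal H$.
- Since $s\ge1$, products and compositions preserve boundedness in $C^s$, and $1/\tilde F'$ and $(\tilde F^{-1})'$ are bounded in $C^s$ over $\Theta$.

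We identify a vector function $v$ with the functional $h\mapsto E[h(X)^tv(X)]$.

**Lemma 7.4.** *In the setting of Theorem 5.1(i), and with the same uniformity, $|\dot\lambda|\le C\|D\dot\eta\|_*$ for all directions $\dot\eta$.*

*Proof.* For a single model, take $a^0=a$ and $L_1(a)<\ell<L$. Choose the origin so that $w$ is a weight for $[0,\ell]$. Fix $\ell'$ with $L_1(a^0)<\ell'<\ell$, and a function $\kappa\in C_c^\infty(0,\ell-\ell')$ with integral one. Put

$$\psi(t)=E[w(X)\kappa(m(X)-t)\dot m(X)],\qquad \phi(e)=\int\kappa(u)\,(\dot F/F')(e-u)\,du .$$

For $t\in[0,\ell']$, apply $D\dot\eta$ to the function whose $j$th component is $w\,\kappa(m-t)/f_j$ and whose other components vanish. Its norm is bounded, so

$$|\dot\lambda_j-\psi(t)+\phi(\lambda_j-t)|\le C\|D\dot\eta\|_*=:\delta/2 .$$

Use this at $(j,t+a_j)$ and at $(j-1,t)$. The terms in $\phi$ cancel. So, with $b_j=\dot\lambda_j-\dot\lambda_{j-1}$, the pairs $(a_j,b_j)$ are $\delta$-periods of $\psi$ on $[0,\ell']$.

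Run the algorithm on $a^0$ up to a stage $k$ with $\sigma_k+M_k+p_k<\ell'$. Perform these same subtractions on $a$ and $b$, and call the results $c$ and $b'$. Let $i=i_k$. For $a$ near $a^0$, the subtracted amounts stay positive and $c_i\ge p_k/2$. Moreover, every $c_i+|c_j|$ is less than $\ell'$ minus the sum of these amounts. Entries that vanish for $a^0$ may have either sign for $a$, which Lemma 7.1 allows.

The two parts of that lemma give $|b'-\varrho c|\le C\delta$ with $\varrho=b_i'/c_i$. Undoing the subtractions, we get $|b-\varrho a|\le C\delta$. Since $\sum_jb_j=0$ and $\sum_ja_j=1$, it follows that $|\varrho|\le C\delta$. Hence $|b|\le C\delta$, which proves the lemma. □

The model has an exact linearization. For $\tilde\eta\in\Theta$, take the direction

$$\dot\eta=\big(\tilde\lambda-\lambda,\ \tilde m-m,\ F'\cdot(\mathrm{id}-\tilde F^{-1}\circ F)\big).$$

Then

$$(D\dot\eta)_j=f_j\{\tilde F^{-1}(\tilde\varphi_j)-\tilde F^{-1}(\varphi_j)\}=\rho_j\,(\tilde\varphi_j-\varphi_j), \tag{7.6}$$

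where

$$\rho_j=f_j\int_0^1(\tilde F^{-1})'\{\varphi_j+u(\tilde\varphi_j-\varphi_j)\}\,du$$

is bounded in $C^s$ over $\Theta$. This identity plays the role of the tangential cone condition for nonlinear inverse problems (Hanke et al., 1995).

**Proof of Theorem 5.1.** (i) Lemma 7.4, (7.6) and the product inequality give

$$|\tilde\lambda-\lambda|\le C\|\tilde\varphi-\varphi\|_*\qquad\text{for all }\tilde\eta\in\Theta. \tag{7.7}$$

Let $W_n=R_n(\eta)$, and let $U_n$ be the empirical law of the $X_i$ minus $P_X$. Both are means of independent centred elements of a Hilbert space, so

$$E\|W_n\|_*^2\le\frac{(K+1)\mathcal K(0)}{4n},\qquad E\|U_n\|_*^2\le\frac{\mathcal K(0)}n. \tag{7.8}$$

The functional $R_n(\tilde\eta)-W_n+(\tilde\varphi-\varphi)$ maps $h$ to $-\int h^t(\tilde\varphi-\varphi)\,dU_n$. Hence

$$\|R_n(\tilde\eta)-W_n+(\tilde\varphi-\varphi)\|_*\le C\|\tilde\varphi-\varphi\|\,\|U_n\|_* . \tag{7.9}$$

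As $\|\tilde\varphi-\varphi\|$ is bounded over $\Theta$,

$$\|\tilde\varphi-\varphi\|_*\le\|R_n(\tilde\eta)\|_*+\|W_n\|_*+C\|U_n\|_* . \tag{7.10}$$

Since $\|R_n(\bar\eta)\|_*\le\|W_n\|_*$, the claim follows from (7.7), (7.8) and (7.10).

(ii) If $L<L_0(a)$, use (7.4) with $F$ in place of $F_\varepsilon$. By the chain rule, the strict inequalities in (A3) persist for small $\epsilon$.

Now let $L_0(a)\le L<L_1(a)$. The algorithm then stops at some stage $k$, and $L_1(a)=\sigma_k+2\gamma$. Add $\epsilon>0$ to one positive entry of $c^k$, and let $a'$ be the image of the result under $A_k^{-1}$. By backward induction, $A_la'$ has the same zero entries as $c^l$, and for $l<k$ the same index $i_l$. So the algorithm takes the same first $k$ steps on $a'$, and then one more with smallest entry $\gamma$.

By (3.1), $L_0(a')\ge L_1(a)-o(1)$ as $\epsilon\to0$. This remains true after $a'$ is normalized to sum to one. Keeping $m$ and $F$, we obtain parameters arbitrarily close to $\eta$ with $L<L_0(a')$, and the first case applies to them. □

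**Proof of Theorem 5.2.** *Step 1: the factors $\rho_j$ converge.* We claim that if $\|\tilde\varphi-\varphi\|_*\to0$ along a sequence in $\Theta$, then

$$\|\tilde\varphi-\varphi\|\to0\qquad\text{and}\qquad\|\rho_j-1\|\to0\quad\text{for all }j. \tag{7.11}$$

By compactness we may assume that the sequence converges in $\Theta$, with the derivatives of the links converging locally uniformly. Its limit $\tilde\eta$ has $\|\tilde\varphi-\varphi\|_*=0$. Testing against $\tilde\varphi-\varphi$ shows that $\tilde\varphi=\varphi$ on $\chi$, and (7.7) gives $\tilde\lambda=\lambda$.

As in Lemma 7.3, (7.2) holds for $\Psi=\tilde F^{-1}\circ F$. So $\psi(t)-t$ is invariant under steps $\pm a_j$ within $[0,L]$. By Lemma 7.2 and the density of $\mathcal G$, it is constant. Thus $\tilde m-m$ is constant on $\chi$, and the limit has $\rho_j=\Psi'(\lambda_j-m)=1$ there. This proves (7.11) for the supremum norm on $\chi$. Boundedness in $C^s$ then gives it for $\|\cdot\|$.

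*Step 2: the criterion.* Expanding $\widehat V(h)$ gives empirical means of $1$, $Z_j$ and $Z_jZ_l$, multiplied by functions of $X$ whose norms are bounded for $\|h\|\le1$. As in (7.8), uniformly over $\|h\|\le1$,

$$\widehat V(h)=V(h)+\int\{h^t(\bar\varphi-\varphi)\}^2dP_X+O_P(n^{-1/2}).$$

The integral is at most $C\|\bar\varphi-\varphi\|_*=O_P(n^{-1/2})$.

Let $\|\cdot\|_\tau$ be the Hilbert norm on $\mathcal H^*$ dual to $\{V(h)+\tau\|h\|^2\}^{1/2}$. It is equivalent to $\|\cdot\|_*$, and $\|R\|_{\tau,n}/\|R\|_\tau\to1$ in probability, uniformly in $R\neq0$. By (7.10), $\|\widehat\varphi-\varphi\|_*=O_P(n^{-1/2})$.

*Step 3: the expansion.* Let $\mathcal T$ be the closure of the range of $D$ in $\mathcal H^*$, and let $\Pi$ be the projection on $\mathcal T$ that is orthogonal for $\|\cdot\|_\tau$. By Lemma 7.4, the map $D\dot\eta\mapsto\dot\lambda$ is well defined and extends to a bounded linear map $\mathcal L$ on $\mathcal T$.

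Let $v_n\in\mathcal T$ be the function (7.6) for $\tilde\eta=\widehat\eta$. Then $\mathcal Lv_n=\widehat\lambda-\lambda$. By (7.11), $\|v_n-(\widehat\varphi-\varphi)\|_*=o_P(n^{-1/2})$. Using (7.9) and (7.11) again,

$$n\|R_n(\widehat\eta)\|_{\tau,n}^2=n\|W_n-v_n\|_\tau^2+o_P(1).$$

For a smooth direction, $\eta+n^{-1/2}\dot\eta$ is eventually in $\Theta$, by (A3). Its regression vector is $\varphi+n^{-1/2}D\dot\eta+o(n^{-1/2})$, uniformly on $\chi$. In the same way,

$$n\|R_n(\eta+n^{-1/2}\dot\eta)\|_{\tau,n}^2=\|\sqrt nW_n-D\dot\eta\|_\tau^2+o_P(1).$$

The minimality of $\widehat\eta$ and Pythagoras' theorem give, for every finite set $\mathcal N$ of smooth directions,

$$n\|\Pi W_n-v_n\|_\tau^2\le\min_{\dot\eta\in\mathcal N}\|\sqrt n\,\Pi W_n-D\dot\eta\|_\tau^2+o_P(1).$$

The sequence $\sqrt n\,\Pi W_n$ is tight by the central limit theorem in a separable Hilbert space. The images of smooth directions are dense in $\mathcal T$. Hence the left side is $o_P(1)$, and

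$$\widehat\lambda-\lambda=\mathcal L\Pi W_n+o_P(n^{-1/2}).$$

The functional $z^t\mathcal L\Pi$ on $\mathcal H^*$ is evaluation at some $h_\tau\in\mathcal H$. It is the extension of $z^t\mathcal L$ of least norm, and the bounded extensions are exactly the elements of $\mathcal I_z\cap\mathcal H$. This proves the expansion and the normal limit.

By Step 1, all parameters in $\Theta$ that generate $P$ have the same $f_j$, and the same $m$ up to a constant, on $\chi$. They therefore produce the same pairs $(\dot\lambda,D\dot\eta)$. Le Cam's third lemma shifts the limit by $E[h_\tau^tD\dot\eta]=z^t\dot\lambda$, which is regularity.

*Step 4: efficiency.* By the definition of $h_\tau$, we have $V(h_\tau)\to\inf_{\mathcal I_z\cap\mathcal H}V$. We show that this infimum is $V_z^*$. A function $h$ is in $\mathcal I_z$ exactly when

$$\sum_jh_jf_j=0\ \text{ a.s.},\qquad \sum_jE[h_j\dot F(\lambda_j-m)]=0\ \text{ for all continuous }\dot F, \tag{7.12}$$

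and $E[h_jf_j]=z_j$ for $1\le j\le K-1$. Conditioning $h$ on $m(X)$ preserves these equations and does not increase $V$, because $f_j$ and $\Sigma$ are functions of $m$.

We may thus take $h_j=\omega_j(m)/\{g(m)f_j\}$, where $\omega\in L^2(dt/g)$ vanishes outside $[0,L]$. Then (7.12) becomes

$$\sum_j\omega_j(t)=0,\qquad\sum_j\omega_j(\lambda_j+t)=0\qquad\text{for almost all }t\in\mathbb R. \tag{7.13}$$

These equations are preserved by convolution. On a compact interval $J\subset(0,L)$ with weight $w$, we have $g\ge1/\|w\|_\infty$ almost everywhere. So $L^2(dt/g)$ and $L^2(dt)$ have equivalent norms on $J$.

We first move $\omega$ away from the endpoints. To a step from $t$ to $t+a_j$, attach the vector measure with a unit mass at $t+a_j$ in component $j$ and a negative unit mass at $t$ in component $j-1$. Attach its negative to the reverse step. The sum over a closed walk satisfies (7.13) in the sense of measures.

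For $2\le j\le K$, walk from $L-a_j$ to $L$, then to $L-a_1$, and then back to $L-a_j$ inside $(0,L)$. The last part is possible by Lemma 7.2, applied to a slightly shorter interval. Let $\Gamma^j$ be the resulting measure. Its mass at $L$ is $+1$ in component $j$ and $-1$ in component $1$. Its other atoms lie in $(0,L)$. Put

$$\xi_j(u)=\omega_j(L+u)1_{\{-\epsilon<u<0\}},\qquad\omega^\epsilon=\omega-\sum_{j=2}^K\Gamma^j*\xi_j .$$

For small $\epsilon$, this is a solution of (7.13) supported in $[0,L]$. Its components $2,\dots,K$ vanish on $(L-\epsilon,L)$. Component $0$ vanishes there by the second equation in (7.13), and then component $1$ vanishes by the first.

Outside $(L-\epsilon,L)$, the change is supported in a fixed compact subinterval of $(0,L)$. Since $g$ is bounded,

$$\int\frac{|\omega^\epsilon-\omega|^2}{g}\le C\int_{L-\epsilon}^L\frac{|\omega|^2}{g}\longrightarrow0 .$$

The endpoint $0$ is treated by the symmetry $t\mapsto L-t$, $j\mapsto K-j$. After mollification, we have approximated $\omega$ in $L^2(dt/g)$ by smooth solutions $\omega'$ of (7.13) with compact support in $(0,L)$.

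If $w$ is a weight for an interval containing this support, then $h_j'=w\,\omega_j'(m)/f_j$ defines an element of $\mathcal H$ that satisfies (7.12). By (A5), such elements approximate $h$ in $L^2(P_X)$, and so $E[h_j'f_j]\to z_j$. By Step 3, $\mathcal I_e\cap\mathcal H$ is nonempty for each unit vector $e$. Adding vanishing multiples of fixed elements of these sets restores $E[h_j'f_j]=z_j$ for $1\le j\le K-1$. Thus $h$ is in the $L^2$-closure of $\mathcal I_z\cap\mathcal H$. □

**Proof of Theorem 5.3.** All components of $\lambda$ are multiples of $\gamma>0$. For $|\beta|<1$, let

$$\psi_\beta(t)=\int_0^t\frac{\sqrt{1-\beta^2}}{1+\beta\cos(2\pi u/\gamma)}\,du .$$

This is an odd diffeomorphism with $\psi_\beta(t+\gamma)=\psi_\beta(t)+\gamma$. Hence $\psi_\beta(\lambda_l-m)=\lambda_l-\psi_\beta(m)$ for all $l$, and

$$\eta_\beta=(\lambda,\ \psi_\beta(m),\ F\circ\psi_\beta^{-1})$$

generates $P$. For small $|\beta|$ it lies in $\Theta$, by (A3) and the chain rule.

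In $\eta_\beta$, increase $\lambda_j$ by $n^{-1/2}\sqrt{1-\beta^2}$. Only $\varphi_j$ changes, and it does so by

$$n^{-1/2}f_j\{1+\beta\cos(2\pi m/\gamma)\}+o(n^{-1/2}),$$

uniformly on $\chi$. The score is therefore $S_0+\beta S_1$, with bounded functions $S_0,S_1$ that do not depend on $\beta$. Put $\Delta_{n,l}=n^{-1/2}\sum_iS_l(X_i,Z_i)$. The log-likelihood ratio is

$$\Delta_{n,0}+\beta\Delta_{n,1}-\tfrac12E(S_0+\beta S_1)^2+o_P(1).$$

We finish with a characteristic function argument in the manner of Hirano and Porter (2012). Suppose that $T_n$ is regular. Along a subsequence, $(\sqrt n(T_n-\lambda_j),\Delta_{n,0},\Delta_{n,1})$ converges in law under $P$ to some $(T,\Delta_0,\Delta_1)$, where $(\Delta_0,\Delta_1)$ is Gaussian. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) and regularity give

$$E\exp\Big\{iuT+\Delta_0+\beta\Delta_1-\tfrac12E(S_0+\beta S_1)^2\Big\}=e^{iu\sqrt{1-\beta^2}}\,Ee^{iuT}$$

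for all real $u$ and all small real $\beta$. Fix $u\ne0$ with $Ee^{iuT}\ne0$. The left side is an entire function of $\beta$, so the identity extends to $(-1,1)$. But the derivative of the right side is unbounded as $\beta\uparrow1$, a contradiction. □

**Proof of Corollary 5.1.** Coverage follows from (7.8) and Markov's inequality. By (7.7) and (7.10), every point of the set is within $C\{(n\alpha)^{-1/2}+\|W_n\|_*+\|U_n\|_*\}$ of $\lambda$. Taking expectations and using (7.8) gives the bound on the diameter. □
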